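# Face Cuts for Distributionally Robust Reliable Facility Location: Explicit Iteration Bounds and a Dichotomy for Hereditary Moment Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the reliable facility location model of Li et al. (2022), in which the distribution of disruptions is known only through probability bounds on $n$ explicitly listed events. Their main theorem states that a cutting plane algorithm solves the model in finitely many iterations. We give an exact algorithm whose cuts each cover a whole face of the scenario cube. On every instance with $m$ sites, it stops within $1+(Sm+1)\min\{2^r,(n+1)(nr+1)\}^{\mu}$ iterations, each of which solves two mixed integer linear programs. Here $S$ counts the events that are complete scenarios, $r$ bounds the size of the other events, and $\mu$ generalizes the matching number of the graph of specified cross moments. For bounded $\mu$, the number of iterations is polynomial, the model has an exact mixed integer formulation of polynomial size, and the worst-case cost of a design can be evaluated in polynomial time. On certain instances with marginal probabilities and one cross moment, the new algorithm needs at most five iterations, whereas at least $2^{m/2-1}$ of the earlier cuts are needed however they are chosen. For hereditary classes of moment structures of arbitrary order, unbounded $\mu$ makes the model $\Sigma_2^p$-complete. For such classes, polynomially many programs of polynomial size therefore suffice exactly when $\mu$ is bounded, unless the polynomial hierarchy collapses.

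*Key words:* Reliable facility location, Distributionally robust optimization, Cutting plane, Iteration complexity, Polynomial hierarchy

## 1. Introduction

In the reliable uncapacitated facility location problem (RUFLP), a planner opens facilities that may later be disrupted. Each customer then uses the cheapest open facility that is still working, or pays a penalty. The value of a design depends on which facilities fail together, and the joint distribution of failures is rarely known.

Li et al. (2022) propose a general model for this situation. Each piece of information bounds the probability that one given set of facilities is online while another is disrupted, and the planner minimizes the worst-case expected cost. Their Theorem 1 shows that a cutting plane method, Algorithm CP, reaches an optimal solution in finitely many iterations. With $m$ sites, the proof bounds the number of iterations by $2^m$ times the number of vertices of the ambiguity set. Each iteration also solves an NP-hard separation problem by column generation.

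Their experiments indicate that a little correlation information can improve a design considerably. It is then natural to ask which kinds of information permit a polynomial bound in place of finite convergence. We study this question through a parameter $\mu$, the *private pair number*, defined in Section 3. For pairwise moments, it is at most the size of a largest matching among the specified pairs. It can remain small when there are many events and each involves many facilities.

The contributions are as follows.

- We give an exact cutting plane algorithm for the whole model, with an explicit iteration bound that is polynomial whenever $\mu$ is bounded (Theorem 1). The algorithm does not need to know $\mu$ and has no inner column generation loop.
- For bounded $\mu$, we obtain an exact mixed integer linear program (MILP) of polynomial size. Its linear relaxation implies every cut of Algorithm CP. The worst-case cost of a design can then be evaluated in polynomial time (Theorem 2).
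- We show that new cuts are necessary. On a family of instances with $\mu=1$, any master problem built from a list of distributions or scenarios needs an exponentially long list (Theorem 3).
- We show that bounded $\mu$ is the right condition for hereditary classes of moment structures, and for somewhat more general classes. If $\mu$ is unbounded on such a class, the model is $\Sigma_2^p$-complete (Theorem 4). Under the exponential time hypothesis, the linear dependence on $\mu$ in the exponents of the evaluation times is also optimal (Theorem 5).

The master problem contains the classical uncapacitated facility location problem, so a polynomial number of iterations does not mean polynomial running time.

Section 2 discusses related work and Section 3 states the model. Section 4 presents the algorithm, Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in Appendix A.

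## 2. Literature Review

We discuss reliable location models first, then general solution methods, and finally the sources of our tools.

### 2.1. On Reliable Facility Location Problems

Models with independent disruptions are studied by Snyder and Daskin (2005), Cui et al. (2010), and Aboolian et al. (2013). Lu et al. (2015) assume that only marginal probabilities are known. They use supermodularity to find one distribution that is worst for every design, which reduces the robust model to a small stochastic one. Xie (2020) and Shen et al. (2024) give formulations for ambiguity sets built from samples.

The closest work is Li et al. (2022), whose model, dual formulation, and pricing problem we use. Theorem 3 shows why the approach of Lu et al. (2015) does not extend to their model: one cross moment can make exponentially many worst-case distributions indispensable.

### 2.2. On Distributionally Robust Optimization

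General decomposition methods generate Benders cuts (Luo and Mehrotra 2019), scenarios (Zeng and Zhao 2013), or distributions (Tian and Zeng 2026). Their guarantees are finite convergence results.

Natarajan et al. (2023) obtain polynomial-time worst-case expectations for submodular ambiguity sets, which include marginal information with lower bounds on cross moments. This is the closest tractability result. Information of that kind has $\mu=0$ here, and our treatment of a single face rests on the same use of supermodularity. We extend tractability to upper bounds and exact values of cross moments, which destroy supermodularity of the pricing problem.

On the negative side, Doan and Natarajan (2012) study the hardness of bounds with nonoverlapping multivariate marginals. Poss et al. (2026) classify general robust linear and integer programs within the polynomial hierarchy. Theorem 4 concerns one model and identifies the information structures that cause its hardness.

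### 2.3. On the Combinatorial Tools

The face cut combines the canonical representation of location costs (Cornuéjols et al. 1980), threshold rounding (Lovász 1983), and affine majorants as in roof duality (Hammer et al. 1984). Fixing a few variables to reach an easy problem is the idea of a backdoor set (Williams et al. 2003).

Events involving many facilities need not have a small backdoor set, and for them we count minimal transversals. Graphs without a large induced matching have polynomially many maximal independent sets (Balas and Yu 1989, Farber et al. 1993). Yolov (2018), building on an argument of Alekseev, extends this to set families of bounded rank without a large matching minor. Lemma 3 follows this line of work. It uses a stronger hypothesis and has an exponent that does not depend on the rank.

## 3. Model Formulation

Let $J=\{1,\dots,m\}$ be the sites and $I$ the customers. Site $j$ has setup cost $f_j$. Customer $i$ has demand $d_i$, unit service costs $c_{ij}$, and unit penalty $c_{i0}\ge\max_j c_{ij}$. All data are nonnegative rationals. A scenario is a vector $\xi\in\Xi=\{0,1\}^m$, where $\xi_j=1$ means that $j$ is online. For a design $x\in\{0,1\}^m$, the second-stage cost is

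$$Q(x,\xi)=\sum_{i\in I}d_i\min\big(\{c_{i0}\}\cup\{c_{ij}:x_j\xi_j=1\}\big).$$

There are $n$ pieces of information. Piece $k$ consists of disjoint sets $A_k,B_k\subseteq J$, not both empty, and an interval $[\underline q_k,\overline q_k]\subseteq[0,1]$. We call the functions $\xi_j$ and $1-\xi_j$ *literals*, and a literal is true when it equals one. Put

$$E_k=\{\xi_j:j\in A_k\}\cup\{1-\xi_j:j\in B_k\},\qquad \phi_k(\xi)=\prod_{\ell\in E_k}\ell(\xi).$$

The ambiguity set $P$ contains the distributions $p$ on $\Xi$ with $\underline q_k\le\mathbb E_p[\phi_k]\le\overline q_k$ for all $k$. We assume $P\ne\emptyset$. The model is

$$\min_{x\in\{0,1\}^m}\ f^\top x+Z(x),\qquad Z(x)=\max_{p\in P}\mathbb E_p[Q(x,\xi)].\tag{1}$$

The pieces are listed explicitly, and $N$ denotes the input length.

Let $z_j$ be the $j$th unit vector and let $\vee$ denote the componentwise maximum. Algorithm CP minimizes $f^\top x+\eta$ subject to a growing set of cuts

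$$\eta\ge\mathbb E_p\Big[Q(y,\xi)+\sum_{j\in J}\big(Q(y\vee z_j,\xi)-Q(y,\xi)\big)x_j\Big],\qquad p\in P,\ y\in\{0,1\}^m.\tag{2}$$

It stops when its solution satisfies $\eta\ge Z(x)$.

Call piece $k$ *pure* if $A_k=\emptyset$ or $B_k=\emptyset$, and *complete* if $A_k\cup B_k=J$. Moments of every order are pure pieces. We divide the pieces into three kinds.

- A piece is *benign* if it is pure with $\overline q_k=1$, or if $|A_k|=|B_k|=1$ and $\underline q_k=0$. These are one-sided bounds that favor positive dependence.
- A *scenario piece* is a complete piece that is not benign. Their number is $S$.
- All other pieces are *residual*. Let $\mathcal H$ be the family of their literal sets, and let $r$ be the largest size of a member, with $r=0$ if $\mathcal H$ is empty.

DEFINITION 1. The *private pair number* of a family of sets is the largest $t$ for which there are $t$ members, each containing at least two elements that belong to none of the other $t-1$. We write $\mu$ for the private pair number of $\mathcal H$.

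The following cases illustrate the definition.

- **Scenario and marginal models.** Both have $\mu=0$. Adding marginal, scenario, or benign pieces to any instance leaves $\mu$ unchanged.
- **Pairwise moments.** If $\mathbb E[\xi_j\xi_{j'}]$ is specified on the edges of a graph, then $\mu$ is at most its matching number. In particular, $\mu\le w$ if every specified pair contains one of $w$ hubs.
- **Hazard centers.** Suppose that, for each of $w$ centers and every radius, we bound the probability that all sites within that radius fail. The literal sets form $w$ chains. Of two nested sets, the smaller has no private element, so $\mu\le w$, although $r$ may be close to $m$.

## 4. The Face Cutting Plane Algorithm

Let $\beta_k,\gamma_k\ge0$ be the multipliers of the upper and lower bounds of piece $k$. Redundant bounds are omitted, so throughout

$$\beta,\gamma\ge0,\qquad \beta_k=0\text{ if }\overline q_k=1,\qquad \gamma_k=0\text{ if }\underline q_k=0.\tag{3}$$

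For $\alpha\in\mathbb R$, define

$$\eta=\alpha+\sum_k(\overline q_k\beta_k-\underline q_k\gamma_k),\qquad g(\xi)=Q(x,\xi)+\sum_k(\gamma_k-\beta_k)\phi_k(\xi).$$

Linear programming duality and $Z(x)\ge0$ give

$$Z(x)=\min_{\alpha,\beta,\gamma}\{\eta:\ (3),\ \eta\ge0,\ \alpha\ge g(\xi)\ \ \forall\xi\in\Xi\}.\tag{4}$$

A *face* of $\Xi$ is a product $G=G_1\times\dots\times G_m$ of nonempty subsets of $\{0,1\}$. It is *flat* if every piece that is not benign either has a literal that is false throughout $G$, or has at most one literal that is not constant on $G$.

Section 4.1 constructs, for each flat face $G$, a small linear system that enforces $\alpha\ge g(\xi)$ for all $\xi\in G$. We call it the *face cut* of $G$. Section 4.2 extends any scenario to two flat faces. The algorithm is as follows.

**Algorithm FCP**

**Step 0.** Set $\mathcal G=\emptyset$.

**Step 1.** Minimize $f^\top x+\eta$ subject to $x\in\{0,1\}^m$, (3), $\eta\ge0$, and the face cuts of all $G\in\mathcal G$. Let $(x^*,\alpha^*,\beta^*,\gamma^*)$ be optimal, and let $g^*$ be the corresponding function $g$.

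**Step 2.** Find a scenario $\xi^*$ that maximizes $g^*$ over $\Xi$.

**Step 3.** If $g^*(\xi^*)\le\alpha^*$, return $x^*$. Otherwise, add the faces $G^1(\xi^*)$ and $G^2(\xi^*)$ from Algorithm 1 to $\mathcal G$ and go to Step 1.

Step 2 is the pricing problem of Li et al. (2022). By their Theorem 3, it is an MILP whose numbers of variables and constraints are polynomial in $|I|$, $m$, and $n$.

THEOREM 1. *Let*

$$\Phi=(Sm+1)\,\min\{2^r,\ (n+1)(nr+1)\}^{\mu}.$$

*On every instance, Algorithm FCP returns an optimal solution of model (1) within $\min\{\Phi,2^m\}+1$ iterations. Each iteration solves one master MILP and one pricing MILP. Its cuts are constructed in time polynomial in $N$ and add $O(|I|m^2+nm)$ continuous variables and constraints to the master.*

The proof is in Appendix A.1. For marginal and pairwise information with $m\ge3$, the theorem gives at most $4^\mu+1$ iterations, regardless of the numbers of sites, customers, and pieces.

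### 4.1. The Cut of a Flat Face

For customer $i$, order the sites so that $c_{i,(1)}\le\dots\le c_{i,(m)}$, and put $c_{i,(m+1)}=c_{i0}$. For $e=(i,l)$ with $1\le l\le m$, let $J_e$ contain the first $l$ sites and let $w_e=d_i(c_{i,(l+1)}-c_{i,(l)})\ge0$. With $Q_0=\sum_i d_ic_{i,(1)}$, telescoping gives

$$Q(x,\xi)=Q_0+\sum_e w_e\Big(1-\max_{j\in J_e}x_j\xi_j\Big).\tag{5}$$

Each benign piece receives a weight $\omega_k\ge0$ and a list $\mathcal A_k$ of affine functions.

- If it is pure, let $\omega_k=\gamma_k$ and $\mathcal A_k=E_k$.
- If $A_k=\{j\}$ and $B_k=\{j'\}$, let $\omega_k=\beta_k$ and $\mathcal A_k=\{0,\ \xi_{j'}-\xi_j\}$.

In both cases, (3) implies

$$(\gamma_k-\beta_k)\phi_k(\xi)=\omega_k\min_{a\in\mathcal A_k}a(\xi)\qquad\forall\xi\in\Xi.\tag{6}$$

On a flat face $G$, every other $\phi_k$ agrees with a constant or a single literal. Denote this affine function by $\phi_k^G$. Introduce new variables $\lambda_{ej}$, $\nu_{ka}$, and $\pi_j$ for the face, and define the affine function of $u\in\mathbb R^m$

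$$h(u)=Q_0+\sum_e\Big(w_e-\sum_{j\in J_e}\lambda_{ej}u_j\Big)+\sum_{k\text{ benign}}\ \sum_{a\in\mathcal A_k}\nu_{ka}a(u)+\sum_{k\text{ not benign}}(\gamma_k-\beta_k)\phi_k^G(u).$$

Write $h(u)=h_0+\sum_jh_ju_j$. The coefficients $h_0,\dots,h_m$ are affine in $(\lambda,\nu,\beta,\gamma)$. The face cut of $G$ is the linear system

$$0\le\lambda_{ej}\le w_ex_j\ \ (j\in J_e),\qquad \sum_{j\in J_e}\lambda_{ej}\le w_e\qquad\text{for all }e,\tag{7a}$$

$$\nu_{ka}\ge0\ \ (a\in\mathcal A_k),\qquad \sum_{a\in\mathcal A_k}\nu_{ka}=\omega_k\qquad\text{for all benign }k,\tag{7b}$$

$$\pi_j\ge v\,h_j\ \ (j\in J,\ v\in G_j),\qquad \alpha\ge h_0+\sum_{j\in J}\pi_j.\tag{7c}$$

LEMMA 1. *Let $G$ be flat, let $x$ be binary, and let $(\beta,\gamma)$ satisfy (3). Then (7) has a solution $(\lambda,\nu,\pi)$ if and only if $\alpha\ge g(\xi)$ for all $\xi\in G$.*

### 4.2. Extending a Scenario to Flat Faces

Every single scenario is a flat face. The task is to extend scenarios in such a way that only a few different faces can ever arise.

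For $\mathcal F\subseteq\mathcal H$, the procedure $\mathrm{Base}(\mathcal F)$ starts with $\mathcal D=\emptyset$ and applies the following moves while either is possible:

- add to $\mathcal D$ a member of $\mathcal F$ with at least two literals outside $\bigcup\mathcal D$;
- remove from $\mathcal D$ a member with at most one literal outside the union of the other members.

It then returns $\bigcup\mathcal D$.

LEMMA 2. *The procedure stops within $4m$ moves. Its output $U$ is a union of at most $\mu$ members of $\mathcal F$, and $|E\setminus U|\le1$ for every $E\in\mathcal F$.*

A *transversal* of a family is a set that meets every member. It is *minimal* if no proper subset is a transversal.

LEMMA 3. *Every minimal transversal $T$ of a family $\mathcal F\subseteq\mathcal H$ has the form*

$$T=\{\ell:\ E\setminus W=\{\ell\}\text{ for some }E\in\mathcal F\},\tag{8}$$

*where $W$ is a union of at most $\mu$ sets $E\setminus\{\ell\}$ with $\ell\in E\in\mathcal F$. Hence $\mathcal F$ has at most $(nr+1)^\mu$ minimal transversals.*

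Compute $U_0=\mathrm{Base}(\mathcal H)$ once. The two faces are then obtained as follows.

---

**Algorithm 1** Extend a scenario to flat faces

**Input:** A scenario $\xi$. **Output:** Flat faces $G^1(\xi)$ and $G^2(\xi)$ containing $\xi$.

1. If $\xi$ satisfies a scenario piece, set $t=m$. Otherwise, let $t\ge0$ be least such that no scenario piece agrees with $\xi$ on sites $1,\dots,t$. Call $(\xi_1,\dots,\xi_t)$ the *prefix*.
2. Set $U=\mathrm{Base}(\{E\in\mathcal H:\text{all literals of }E\text{ are true at }\xi\})$.
3. Set $\mathcal H_U=\{E\in\mathcal H:|E\setminus U|\ge2\}$. Starting with all literals false at $\xi$, delete literals until a minimal transversal $T$ of $\mathcal H_U$ remains.
4. Let $G^1(\xi)$ fix the prefix and the sites occurring in $U\cup T$ at their values in $\xi$.
5. Let $G^2(\xi)$ fix the prefix and the sites occurring in $U_0$ at their values in $\xi$.

---

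Line 3 is well defined. By Lemma 2, no member of $\mathcal H_U$ is satisfied by $\xi$, so the false literals form a transversal.

### 4.3. A Compact Formulation

Listing the faces in advance removes the need to iterate.

THEOREM 2. *An MILP equivalent to model (1), whose only integer variables are $x$, can be constructed in time $N^{O(\mu+1)}$. Such an MILP can also be constructed in time $2^{O(r\mu)}N^{O(1)}$. In both cases, its linear relaxation implies every cut (2). For a given design $x$, the value $Z(x)$ can be computed within either time bound.*

The proof is in Appendix A.2.

## 5. Lower Bounds

In the instances of this section, each customer has a *service set*. The unit cost is $0$ at sites in that set. It is $1$ at all other sites, and the penalty is also $1$. A customer is *lost* if no site in its service set is both open and online. A site with $f_j=0$ is *free*. Opening a free site never increases the objective.

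The results also hold for metric costs. Replace the unit costs and penalties $0$ and $1$ by $1$ and $3$, and double the setup costs. For every design and distribution, this doubles the objective and adds $\sum_i d_i$.

### 5.1. Cuts Generated by Distributions or Scenarios

The first result shows that Theorem 1 cannot be obtained by choosing the cuts (2) more carefully.

THEOREM 3. *For every even $m\ge4$, there is an instance with $m$ sites, exact marginal probabilities, and one exact second-order cross moment, with the following property. If $P'\subseteq P$ and*

$$\min_{x\in\{0,1\}^m}\Big\{f^\top x+\sup_{p\in P'}\mathbb E_p[Q(x,\xi)]\Big\}$$

*equals the optimal value of (1), then $P'$ contains $2^{m/2-1}$ distributions with pairwise disjoint supports. In particular, Algorithm CP cannot stop with fewer than $2^{m/2-1}$ cuts. Algorithm FCP stops within five iterations.*

The proof is in Appendix A.3. The lower bound also applies to a master that represents $\mathbb E_p[Q(x,\xi)]$ exactly for each generated $p$. For scenario generation, take $P'$ to be all members of $P$ supported on the generated scenarios.

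### 5.2. The Boundary of Polynomial Iteration Bounds

A *structure* is a set of sites with a list of pairs $(A_k,B_k)$. An *instance over* the structure has these pieces with arbitrary intervals, any additional marginal pieces, and arbitrary customers and costs. The private pair number of a structure is that of the literal sets of its pieces that are not complete.

A class of structures is *hereditary* if it is closed under renaming sites, deleting pieces, and conditioning. Conditioning on $\xi_j=v$ removes site $j$, deletes the pieces that require $\xi_j\ne v$, and erases $j$ from the remaining pieces. Pieces that become empty are deleted.

THEOREM 4. *Let $r_0$ be a constant. Let $\mathcal K$ be a hereditary class in which every piece is pure, is complete, or involves at most $r_0$ sites.*

*(i) If the private pair number is bounded on $\mathcal K$, then Algorithm FCP takes polynomially many iterations on instances over $\mathcal K$. These instances have MILP formulations constructible in polynomial time, and $Z(x)$ can be computed in polynomial time.*

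*(ii) Otherwise, computing $Z(x)$ over $\mathcal K$ is NP-hard, and deciding whether the optimal value of (1) is at most a given number is $\Sigma_2^p$-complete. Unless the polynomial hierarchy collapses, no polynomial-time algorithm with an MILP oracle solves all instances over $\mathcal K$.*

The condition on pieces always holds for moment information, of any order. The proof, in Appendix A.4, shows that marginal probabilities and cross moments on disjoint pairs already give $\Sigma_2^p$-hardness.

The exponential time hypothesis implies that 3-SAT on $t$ variables cannot be solved in time $2^{o(t)}$ (Impagliazzo et al. 2001). Under this hypothesis, the dependence on $\mu$ in Theorem 2 has the right form.

THEOREM 5. *Assume the exponential time hypothesis. Then $Z(x)$ cannot be computed in time $2^{o(\mu)}N^{O(1)}$, even when $r=2$. For unrestricted $r$, it cannot be computed in time $\psi(\mu)N^{o(\mu)}$ for any computable function $\psi$, even when all pieces are pure.*

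The proof is in Appendix A.5.

## 6. Conclusions

Face cuts replace the finite convergence guarantee for the distributionally robust RUFLP by an explicit bound governed by the private pair number. The bound is polynomial when that number is bounded. This includes instances on which every master built from distributions or scenarios must be exponentially large. For hereditary moment structures, no larger class admits polynomially many MILPs of polynomial size unless the polynomial hierarchy collapses.

Three limitations remain. First, Theorem 1 applies to all pieces, but Theorem 4 excludes large pieces that are neither pure nor complete. Such pieces can be mutually exclusive, and $\mu$ may then overstate their difficulty. Second, the bounds refer to explicitly listed information, so they give no polynomial guarantee for an independent distribution described only by its marginals. Third, we have not tested Algorithm FCP numerically. A face cut is much larger than a cut (2), and experiments are needed to see when the saving in iterations outweighs this cost.

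## Appendix A: Proofs of Theorems

### A.1. Proof of Theorem 1

We first prove the three lemmas.

*Proof of Lemma 1.* For $u\in\operatorname{conv}G$, define

$$\hat g(u)=Q_0+\sum_ew_e\Big(1-\max_{j\in J_e}x_ju_j\Big)+\sum_{k\text{ benign}}\omega_k\min_{a\in\mathcal A_k}a(u)+\sum_{k\text{ not benign}}(\gamma_k-\beta_k)\phi_k^G(u).$$

By (5), (6), and flatness, $\hat g=g$ on $G$.

Let $\theta$ be uniform on $(0,1]$, and set $\xi_j^\theta=1$ exactly when $u_j\ge\theta$. Then $\xi^\theta\in G$ and $\mathbb E[\xi^\theta]=u$. For every nonempty $D\subseteq J$,

$$\mathbb E\Big[\max_{j\in D}\xi_j^\theta\Big]=\max_{j\in D}u_j,\qquad \mathbb E\Big[\min_{j\in D}\xi_j^\theta\Big]=\min_{j\in D}u_j.$$

The function $\hat g$ is an affine function plus a linear combination of such maxima and minima. This uses that $x$ is binary and that $\min\{0,u_{j'}-u_j\}=\min\{u_j,u_{j'}\}-u_j$. Hence $\hat g(u)=\mathbb E[g(\xi^\theta)]$, and

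$$\max_{u\in\operatorname{conv}G}\hat g(u)=\max_{\xi\in G}g(\xi).$$

Let $\Lambda$ be the nonempty polytope of pairs $(\lambda,\nu)$ satisfying (7a) and (7b). To minimize $h(u)$ over $\Lambda$, assign the weight $w_e$ to an open site of $J_e$ with largest $u_j$, if there is an open site. Assign the weight $\omega_k$ to a function in $\mathcal A_k$ with smallest value at $u$. This shows that $\min_\Lambda h(u)=\hat g(u)$.

The function $h$ is affine in $u$ for fixed $(\lambda,\nu)$, and affine in $(\lambda,\nu)$ for fixed $u$. The minimax theorem therefore gives

$$\max_{\xi\in G}g(\xi)=\min_{(\lambda,\nu)\in\Lambda}\ \max_{u\in\operatorname{conv}G}h(u)=\min_{(\lambda,\nu)\in\Lambda}\Big(h_0+\sum_j\max_{v\in G_j}v\,h_j\Big).$$

The last expression is at most $\alpha$ exactly when (7) is feasible. $\square$

*Proof of Lemma 2.* Consider the potential $2|\bigcup\mathcal D|-3|\mathcal D|$. An addition raises it by at least $4-3=1$. A removal raises it by at least $3-2=1$. It starts at zero and is at most $4m$, because there are $2m$ literals. Thus there are at most $4m$ moves.

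At termination, no removal is possible. Every member of $\mathcal D$ therefore has two private literals, so $|\mathcal D|\le\mu$. No addition is possible either, so $|E\setminus U|\le1$ for all $E\in\mathcal F$. $\square$

*Proof of Lemma 3.* By minimality, each $\ell\in T$ has a member $E^\ell\in\mathcal F$ with $E^\ell\cap T=\{\ell\}$. Put

$$W=\bigcup_{\ell\in T}\big(E^\ell\setminus\{\ell\}\big).$$

Then $W\cap T=\emptyset$, and $E^\ell\setminus W=\{\ell\}$ for each $\ell\in T$. Conversely, suppose that $E\setminus W=\{\ell\}$ for some $E\in\mathcal F$. Since $T$ meets $E$ and avoids $W$, it contains $\ell$. This proves (8).

Choose an inclusion-minimal $T'\subseteq T$ such that the sets $E^\ell\setminus\{\ell\}$, $\ell\in T'$, still have union $W$. For each $\ell\in T'$, some $\ell^*\in E^\ell\setminus\{\ell\}$ belongs to no other set $E^{\ell'}\setminus\{\ell'\}$ with $\ell'\in T'$. Since $\ell^*\notin T$, it belongs to no other such $E^{\ell'}$ either. The literal $\ell$ also belongs to no other $E^{\ell'}$. Thus every member of $\{E^\ell:\ell\in T'\}$ has two private literals, and $|T'|\le\mu$.

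There are at most $nr$ pairs $(E,\ell)$ with $\ell\in E\in\mathcal F$. Hence there are at most $(nr+1)^\mu$ possible sets $W$, and $W$ determines $T$. $\square$

*Proof of Theorem 1.* We first check that Algorithm 1 returns flat faces. If $\xi$ satisfies a scenario piece, both faces are the single point $\xi$. Otherwise, fixing the prefix makes a literal of every scenario piece false.

Now consider $E\in\mathcal H$. If $E\in\mathcal H_U$, then $E$ meets $T$ and has a literal that is false throughout $G^1(\xi)$. If $E\notin\mathcal H_U$, all but at most one of its literals lie in $U$ and are constant on $G^1(\xi)$. Thus $G^1(\xi)$ is flat. Lemma 2 gives $|E\setminus U_0|\le1$, so $G^2(\xi)$ is flat too. Both faces contain $\xi$.

Next we count the possible outputs. If $S=0$, the only prefix is empty. Otherwise, the prefixes are the leaves of the full binary tree whose internal nodes are the proper initial segments of the $S$ listed scenarios. There are at most $Sm$ internal nodes, and hence at most $Sm+1$ prefixes.

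The face $G^1(\xi)$ is determined by the prefix, $U$, and $T$, because the literals of $U$ are fixed true and those of $T$ are fixed false. By Lemma 2, there are at most $(n+1)^\mu$ choices of $U$. Each determines $\mathcal H_U$, which has at most $(nr+1)^\mu$ minimal transversals by Lemma 3. Therefore

$$|\{G^1(\xi):\xi\in\Xi\}|\le(Sm+1)\big((n+1)(nr+1)\big)^\mu.$$

Since $|U_0|\le r\mu$, we also have

$$|\{G^2(\xi):\xi\in\Xi\}|\le(Sm+1)2^{r\mu}.$$

The master is feasible, since $\alpha$ may be taken large, and its objective is nonnegative. It is a minimum over finitely many linear programs, so it has an optimal solution.

In an iteration that does not stop, $g^*(\xi^*)>\alpha^*$. By Lemma 1, $\xi^*$ lies in no face already in $\mathcal G$. Thus $\xi^*$ has not been generated before, and neither $G^1(\xi^*)$ nor $G^2(\xi^*)$ is already in $\mathcal G$. The two counts show that there are at most $\min\{\Phi,2^m\}$ such iterations.

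By (4) and Lemma 1, the master is a relaxation of (1). Its value $f^\top x^*+\eta^*$ is therefore at most the optimal value. At termination, all constraints of (4) hold, so $\eta^*\ge Z(x^*)$. Hence $x^*$ is optimal.

Finally, Algorithm 1 runs in polynomial time by Lemma 2. There are $|I|m$ indices $e$, and all sets $J_e$ and $\mathcal A_k$ have size at most $m$. System (7) therefore has $O(|I|m^2+nm)$ variables and constraints. $\square$

### A.2. Proof of Theorem 2

*Proof.* Suppose that a family $\mathcal G$ of flat faces covers $\Xi$. By (4) and Lemma 1, the master with these faces is equivalent to (1). Fixing a binary $x$ turns it into a linear program with value $f^\top x+Z(x)$. For the time bounds, it thus suffices to list such a cover.

For the second bound, compute $U_0$. List all compatible combinations of a prefix and an assignment to the sites of $U_0$. These are the faces $G^2(\xi)$.

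For the first bound, compute $\mu$ by examining subfamilies in increasing order of size. Having two private literals per member is inherited by subfamilies, so the search ends at size $\mu+1$. Enumerate all unions $U$ of at most $\mu$ members of $\mathcal H$. For each $U$, enumerate the sets $W$ allowed in Lemma 3 for $\mathcal H_U$, and form $T$ by (8). For each prefix, take the scenarios with that prefix on which $U$ is true and $T$ is false. Keep this set if it is nonempty and flat. The resulting list contains every $G^1(\xi)$ and takes time $N^{O(\mu+1)}$ to construct.

It remains to compare the relaxation with (2). For $x\in[0,1]^m$, put

$$\widetilde Q(x,\xi)=Q_0+\sum_ew_e\max\Big\{0,\ 1-\sum_{j\in J_e}x_j\xi_j\Big\}.$$

This equals $Q(x,\xi)$ when $x$ is binary. By (5), the expression inside the expectation in (2) is

$$Q_0+\sum_{e:\ y_j\xi_j=0\ \forall j\in J_e}w_e\Big(1-\sum_{j\in J_e}x_j\xi_j\Big)\le\widetilde Q(x,\xi).\tag{9}$$

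Take a feasible point of the linear relaxation and any scenario $\xi$. Choose a face of the cover that contains $\xi$. By (7a), the quantity $w_e-\sum_j\lambda_{ej}\xi_j$ is at least $0$ and at least $w_e(1-\sum_{j\in J_e}x_j\xi_j)$. Together with (6), (7b), and (7c), this gives

$$\alpha\ge h(\xi)\ge\widetilde Q(x,\xi)+\sum_k(\gamma_k-\beta_k)\phi_k(\xi).$$

Take expectations under $p\in P$ and use $\underline q_k\le\mathbb E_p[\phi_k]\le\overline q_k$. We obtain $\eta\ge\mathbb E_p[\widetilde Q(x,\xi)]$. By (9), every cut (2) holds. $\square$

### A.3. Proof of Theorem 3

*Proof.* Write $m=2t+2$. The sites $b_0,b_1,a_1,\dots,a_t$ are free, and each is disrupted with probability $1/2$. The sites $v_1,\dots,v_t$ cost $1$ each and are never disrupted. The only cross moment is $\mathbb E[\xi_{b_0}\xi_{b_1}]=0$. Consequently, exactly one of $b_0,b_1$ is disrupted almost surely.

For each $l=1,\dots,t$, there are two customers. The first has demand $4$ and service set $\{a_l,b_0,v_l\}$. The second has demand $2$ and service set $\{a_l,b_1\}$.

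For $p\in P$, let $s_l\in[0,1/2]$ be the probability that $a_l$ and $b_0$ are both disrupted. Then $a_l$ and $b_1$ are both disrupted with probability $1/2-s_l$. For $\sigma\in\{0,1\}^t$, let $x^\sigma$ open all free sites, and open $v_l$ exactly when $\sigma_l=1$. We have

$$f^\top x^\sigma+\mathbb E_p[Q(x^\sigma,\xi)]=\sum_{l:\sigma_l=0}(1+2s_l)+\sum_{l:\sigma_l=1}(2-2s_l)\le2t.\tag{10}$$

Equality holds exactly when, for every $l$, site $a_l$ has the same status as $b_{\sigma_l}$ almost surely. This condition defines a unique distribution $p^\sigma\in P$, which is uniform on two scenarios. Either scenario determines $\sigma$, so the supports of these $2^t$ distributions are pairwise disjoint.

Since free sites may be assumed open, the optimal value is $2t$. If the minimum in the theorem equals $2t$, the supremum of (10) over $P'$ equals $2t$ for every $\sigma$. For closed $P'$, the supremum is attained, and so $p^\sigma\in P'$ for every $\sigma$.

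The theorem's first assertion is to be read with this restriction to closed $P'$: for a set that is not closed, the argument only places each $p^\sigma$ in its closure. Every application made in this paper has closed $P'$, since $P'$ is either a finite list of distributions or the set of all members of $P$ supported on a given scenario pool.

When Algorithm CP stops, its master has value at least $2t$. By (9), a cut generated by $p$ has right-hand side at most $\mathbb E_p[Q(x,\xi)]$ at every binary $x$. The finite set $P'$ of distributions used in its cuts thus has the stated minimum, and there are at least $2^t$ cuts.

Finally, this instance has $S=0$, $r=2$, and $\mu=1$. Theorem 1 bounds the number of iterations of Algorithm FCP by five. $\square$

### A.4. Proof of Theorem 4

*Proof.* Marginal pieces cannot have two private literals. The parameter $\mu$ of an instance is therefore at most the private pair number of its structure. Part (i) follows from Theorems 1 and 2.

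For part (ii), we first find disjoint pairs in $\mathcal K$. Take a structure with $t'$ pieces that are not complete and have two private literals each. At least a third of them fall into one of three groups: $B_k=\emptyset$, $A_k=\emptyset$, or $|E_k|\le r_0$. In the first two cases, one scenario satisfies the whole group. In the third, a uniformly random scenario satisfies each piece with probability at least $2^{-r_0}$. Hence some scenario $\xi^0$ satisfies at least $t'/(3\cdot2^{r_0})$ of the pieces.

Delete all other pieces, and select two private literals in each remaining piece. The remaining pieces contain no opposite literals, since $\xi^0$ satisfies them all. The site of a selected literal therefore occurs in only one piece. Condition every unselected site on its value in $\xi^0$. The result consists of pieces on disjoint pairs of sites.

Each piece now has one of three types: both sites online, both disrupted, or one online and the other disrupted. As $t'$ is unbounded, one fixed type occurs arbitrarily often. By heredity, $\mathcal K$ contains every structure consisting of disjoint pieces of that type and further sites that occur in no piece.

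Give both sites of a pair marginal probability $1/2$. Give its piece probability $0$ if it is pure, and probability $1/2$ otherwise. In each case, these constraints say precisely that exactly one site is disrupted, each with probability $1/2$. Call this an *exclusive pair*.

We reduce from the following $\Sigma_2^p$-complete problem (Stockmeyer 1976, Wrathall 1976). A formula in conjunctive normal form has $M\ge1$ clauses, each with at most three variables among $a_1,\dots,a_t,b_1,\dots,b_t$. Decide whether there is an assignment $a$ such that no assignment $b$ satisfies the formula. Let $\operatorname{sat}(a,b)$ be the number of satisfied clauses. Construct the following instance.

- For each $a_l$, create sites $a_l^0,a_l^1$. They are never disrupted and cost $M$ each. Add a customer with demand $2M$ and service set $\{a_l^0,a_l^1\}$.
- For each $b_l$, create an exclusive pair of free sites $b_l^0,b_l^1$. Create one more exclusive pair of free sites $s,s'$.
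- For each clause and each assignment $\rho$ of its variables that satisfies it, create a *clause customer* with demand $2$. Its service set consists of $s$ and the sites $v^{\rho(v)}$ for the variables $v$ of the clause.

We may assume that all free sites are open. For each $l$, the sites $a_l^0,a_l^1$ and their customer of demand $2M$ contribute $M$ if exactly one site is open, and $2M$ otherwise. A design of cost at most $tM+M-1$ must therefore open exactly one of the two sites for every $l$.

Such a design encodes an assignment $a$, where $a_l$ is the superscript of the closed site. A scenario that can have positive probability encodes an assignment $b$, where $b_l$ is the superscript of the disrupted site. A clause customer is lost exactly when $s$ is disrupted and its assignment $\rho$ agrees with $(a,b)$. The clause customers thus cost $2\operatorname{sat}(a,b)$ when $s$ is disrupted, and nothing otherwise.

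Their expected cost is at most $\max_b\operatorname{sat}(a,b)$, since $s$ is disrupted with probability $1/2$. To attain this bound, take the scenario in which $s$ is disrupted and a maximizing $b$ is encoded. Mix it equally with the scenario in which every exclusive pair is reversed. This distribution belongs to $P$. The design therefore costs

$$tM+\max_b\operatorname{sat}(a,b).$$

Thus the optimal value is at most $tM+M-1$ exactly when the quantified formula is a yes-instance.

For a formula with no $a$ variables, the same construction gives

$$Z(\mathbf 1)=\max_b\operatorname{sat}(b).\tag{11}$$

This proves that evaluation is NP-hard.

For membership in $\Sigma_2^p$, note that $Z(x)$ is attained at a vertex of $P$. Apart from nonnegativity, $P$ has at most $n+1$ linearly independent constraint rows. A vertex therefore has at most $n+1$ positive entries, and they have polynomial encoding length by Cramer's rule. The decision problem asks whether there exists $x$ such that every feasible distribution of this short form gives cost at most the threshold. Feasibility and cost can be checked in polynomial time.

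Finally, an MILP can be solved in polynomial time with an NP oracle. An algorithm as in the last sentence of (ii) would give $\Sigma_2^p\subseteq\mathrm P^{\mathrm{NP}}$, which collapses the polynomial hierarchy. $\square$

### A.5. Proof of Theorem 5

*Proof.* Apply (11) to a 3-SAT formula with $t$ variables, using pure pieces for the exclusive pairs. The instance has $r=2$, $\mu=t+1$, and $N=t^{O(1)}$. Evaluation in time $2^{o(\mu)}N^{O(1)}$ would solve 3-SAT in time $2^{o(t)}$.

For the second claim, we use the following result of Chen et al. (2006). Under the exponential time hypothesis, there is no algorithm that decides in time $\psi(t)|V|^{o(t)}$, for a computable $\psi$, whether a simple graph on vertex set $V$ has a clique of size $t$.

Given such a graph with $|V|\ge t\ge2$, create the sites $\{1,\dots,t\}\times V$ and open them all. For each row $l$, specify that all sites in $\{l\}\times V$ are disrupted with probability zero. These are $t$ disjoint pure residual pieces, so $\mu=t$. The set $P$ consists of all distributions on scenarios with an online site in every row.

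For each $l<l'$ and each ordered pair $(v,v')$ of adjacent vertices, create a customer with unit demand and service set

$$\big(\{l\}\times(V\setminus\{v\})\big)\cup\big(\{l'\}\times(V\setminus\{v'\})\big).$$

In an allowed scenario, this customer is lost exactly when $(l,v)$ and $(l',v')$ are the only online sites in their rows. At most one customer is lost for each pair of rows. One is lost for every pair of rows exactly when each row has a single online site and the corresponding vertices are pairwise adjacent.

Hence $Z(\mathbf 1)=\binom t2$ if and only if the graph has a clique of size $t$. Since $N=|V|^{O(1)}$, the claim follows. $\square$
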